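\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{exa}[teo]{Example}
\newtheorem{nota}[teo]{Notation}
\newtheorem{algo}[teo]{Algorithm}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Prob{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\hV{\widehat{\mathcal{V}}}
\def\la{\lambda}
\def\bp{\mathbf{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\pausa}{\medskip\noindent}

\title{Computable subspace expansions for the top eigenvector of large Hermitian matrices: Krylov rates from Gaussian starts}
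\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\C^{n\times n}$ be Hermitian, with eigenvalues $\la_1\geq\ldots\geq\la_n$, and let $\cV$ be an $r$-dimensional Gaussian subspace. We study the computable expansion of Arrieta Zuccalli, Massey and Stojanoff for one target eigenvector: each step adds to the current subspace $\hV$ the top Ritz vector of $\hV+A(\hV)$. For $r>1$ these are not Krylov subspaces, and some initial subspaces lead to a wrong eigenvector. We fix $r$, let $n\to\infty$, and assume only that the spectral distribution, rescaled to $[0,1]$, converges to a measure with infinite support and no atom at $1$. We prove that, with probability tending to one, the Ritz values satisfy $\la_1-\rho_t\leq 2(\la_1-\la_n)(\log n/t)^2$ for all $t$. If $\la_1$ is simple, the Ritz vectors converge globally at the Chebyshev rate, and also at the faster rates associated with oversampled block Krylov subspaces. When $\la_1$ is separated by a fixed gap from eigenvalues that follow a strictly decreasing Lipschitz profile, we show that, with any prescribed probability less than one and for $t\leq n^{1/5}$, the error is within a constant factor of the errors of the optimal (non-computable) expansion and of the whole block Krylov subspace. The dimension used is $r+t$ instead of $r(t+1)$.
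\end{abstract}

\noindent MSC(2020) subject classification: 65F15, 15A18, 68W20.

\section{Introduction}

Projection methods approximate an eigenvector of a large matrix $A$ from a search subspace that grows at each step. When the initial subspace $\cV$ is a line, the natural ways of enlarging it produce Krylov subspaces, and convergence is a question of polynomial approximation. When $\dim\cV=r>1$ we can keep this structure by adding $r$ vectors per step, which gives the block Krylov subspaces $\cK_t=\cV+A(\cV)+\ldots+A^t(\cV)$. If we add fewer vectors, we have to choose them, and the Krylov structure is lost.

\pausa
Ye \cite{Ye} and Jia \cite{Jia} found the best choice of one new vector. Arrieta Zuccalli, Massey and Stojanoff \cite{AMS} found the best choice of $d$ new vectors for a $d$-dimensional invariant subspace $\cX$. Their optimal expansion is
$$\cV_0=\cV\,,\qquad \cV_t=\cV_{t-1}+P_{\cV_{t-1}+A(\cV_{t-1})}(\cX)\,.$$
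For Hermitian $A$ they proved that $\cV_t$ approaches the dominant eigenspace at least at the steepest descent rate. This construction uses the unknown $\cX$. They therefore proposed a computable version $\hV_t$, in which the projection of $\cX$ is replaced by Ritz vectors. In their experiments, which start from oversampled Gaussian subspaces, it is sometimes comparable with block Krylov subspaces of much larger dimension. No convergence result is given for it. Indeed, the hypothesis that suffices for the optimal expansion does not prevent the computable one from stopping at a wrong eigenvector (Example \ref{exa stall}).

\pausa
In this work we prove that, for $d=1$, the computable expansion of a Gaussian subspace converges globally and satisfies bounds of the same form as the Lanczos method. The results hold for fixed $r$ and large $n$, whenever the spectral distribution, rescaled to $[0,1]$, has a limit with infinite support and no atom at $1$. This hypothesis leaves the extreme eigenvalues free: they can be outliers, clusters, or the edge of the bulk. With the rescaling $\la_1=1$ and $\la_n=0$, we obtain with high probability the gap-free estimate $1-\rho_t\leq 2(\log n/t)^2$ and, when $\la_2<1$, the estimate
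\begin{equation}\label{eq intro}
\sin\theta(\cX,\hV_t)\leq \frac{C\sqrt n}{1-\la_2}\left(\frac{1-\sqrt{1-\la_2}}{1+\sqrt{1-\la_2}}\right)^{t}\qquad\text{for all } t\geq1\,,
\end{equation}
where $C$ does not depend on $n$, $t$ or the gap. The rate given by $\la_2$ can be replaced by the rate given by $\la_{p+1}$, at the price of an explicit factor (Theorem \ref{teo gauss}). For an outlier above a Lipschitz profile of eigenvalues, Eq. \eqref{eq intro} is matched by a lower bound for the whole block Krylov subspace, for $t\leq n^{1/5}$ (Theorem \ref{teo compar}). In that setting neither the knowledge of $\cX$ nor an $r$ times larger search space improves the error by more than a constant factor.

\pausa
The difficulty is that the expansion depends nonlinearly on the random subspace. The usual argument, which applies a fixed polynomial to a random vector, is therefore not available. Moreover, the $r-1$ directions of $\cV$ that are not being expanded keep interacting with the others, and they could cancel the small component along $\cX$. Our approach is based on a few exact identities for sums of successive Ritz vectors. Under conditions that involve only a fixed number of initial steps, these identities show that the whole run is a Krylov process for a Hermitian matrix multiplied by a bounded low rank perturbation of the identity. Such a perturbation only changes the constant in the Chebyshev bound. This gives a deterministic criterion for global convergence (Theorem \ref{teo det}), and randomness is used only to check it.

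\pausa
For $r=1$, bounds of this kind are classical; see Saad \cite{Saad} and, for random vectors, Kuczy\'nski and Wo\'zniakowski \cite{KW}. For Gaussian block Krylov subspaces see \cite{MM,CEMMR,KS}. The expansion studied here is closely related to the residual Arnoldi method \cite{LS,WZ}, that is, Davidson's method without preconditioner, and our proofs also apply to that method (Remark \ref{rem RA}). The global results that we know for methods of Davidson type \cite{CPS,Ai} give convergence to some eigenpair, without a rate. The quantitative estimates \cite{Ov,AKNOZ} are asymptotic, or describe the approach to the next eigenvalue above the current Ritz value. As far as we know, no global Krylov rate has been proved for an adaptive expansion of an oversampled random subspace. Two of our tools have clear precedents. Eliminating the passive directions by a Schur complement is standard for deflated conjugate gradients \cite{SYEG}. Logarithmic means of resolvents were used to study Krylov methods under low rank perturbations by Hyv\"onen and Nevanlinna \cite{HN}. We work in exact arithmetic, and we do not settle the case $d\geq2$ (Remark \ref{rem limits}).

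\pausa
Section \ref{sec prelis} fixes the notation. Section \ref{sec main} states the main results, which are proved in Section \ref{sec proofs} from four technical statements. Section \ref{sec exa} contains some examples. The technical statements are proved in Section \ref{sec append}.

\section{Preliminaries}\label{sec prelis}

{\bf Notation and terminology}. We write $\ip uv=u^*v$, and $\|\cdot\|$ for the Euclidean and operator norms. The orthogonal projection onto $\cS$ is $P_\cS$, and $\oplus$ denotes orthogonal sums. If $\cX=\C x$ with $\|x\|=1$, the angle $\theta(\cX,\cS)\in[0,\pi/2]$ is given by $\cos\theta(\cX,\cS)=\|P_\cS x\|$. A {\it top Ritz pair} $(\rho,v)$ of a Hermitian matrix $A$ in $\cS$ consists of the maximum $\rho$ of $\ip v{Av}$ over unit vectors $v\in\cS$ and a maximizer $v$. It satisfies $Av-\rho v\perp\cS$. For $0<b<1$ we let
$$\kappa(b)=\frac{1-\sqrt{1-b}}{1+\sqrt{1-b}}\leq e^{-2\sqrt{1-b}}\,.$$
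This increasing function is the Chebyshev convergence factor for the interval $[0,b]$ and the point $1$.

\pausa
{\bf Orthogonal polynomials}. Let $\mu$ be a probability measure on $[0,1]$ with infinite support, and let $\beta=\max\operatorname{supp}\mu$. Taking maxima over the polynomials $\phi$ with $\deg\phi\leq s$ and $\int|\phi|^2d\mu=1$, we set
$$\vartheta_s=\max\int\la\,|\phi(\la)|^2d\mu(\la)\qquad\text{and}\qquad\Lambda_s=\max|\phi(1)|\,.$$
We use the following standard facts \cite[Chapter 3]{Sz}. The number $\vartheta_s$ is the largest zero of the orthogonal polynomial $\pi_{s+1}$ of degree $s+1$, and $\vartheta_0<\vartheta_1<\ldots$ The first maximum is attained only at unimodular multiples of one real polynomial $\phi_s$, which is proportional to $\pi_{s+1}(\la)/(\la-\vartheta_s)$. In particular $\deg\phi_s=s$, $\phi_1(1)\neq0$ and $\int\phi_1d\mu\neq0$. Testing with $\phi=\la^s$ shows that $\vartheta_s\to\beta$, and that $\Lambda_s\to\infty$ if $\mu(\{1\})=0$.

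\section{Main results}\label{sec main}

\subsection{The computable expansion}

All the subspaces considered here remain the same if we shift $A$ or multiply it by a positive number. Hence the following normalization is no restriction.

\begin{nota}\label{nota 1} We consider:
\begin{enumerate}
\item A Hermitian matrix $A\in\C^{n\times n}$ with eigenvalues $1=\la_1\geq\la_2\geq\ldots\geq\la_n=0$, a unit vector $x$ with $Ax=x$, and $\cX=\C x$.
\item A subspace $\cV\subset\C^n$ with $\dim\cV=r\geq1$.
\item For $p\geq1$, when $\la_2<1$ and $\la_{p+1}>0$, the number
$$\Pi_p=\prod_{j=2}^{p}\frac{4\,(1-\la_{p+1})}{\la_{p+1}\,(1-\la_j)}\qquad(\text{so that }\Pi_1=1)\,.$$
\end{enumerate}
\end{nota}

\noindent The following is \cite[Algorithm 3.2]{AMS} for $d=1$ and the Rayleigh--Ritz projection method.

\begin{algo}\label{algo}
Set $\hV_0=\cV$. For $t=1,2,\ldots$:
\begin{enumerate}
\item $\cS_t=\hV_{t-1}+A(\hV_{t-1})$;
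\item $(\rho_t,v_t)$ is a top Ritz pair of $A$ in $\cS_t$;
\item $\hV_t=\hV_{t-1}+\C v_t$.
\end{enumerate}
\end{algo}

\noindent If $w_t=Av_t-\rho_tv_t$, then $\cS_{t+1}=\cS_t\oplus\C w_t$. Thus each step after the first costs one product with $A$. We have $\dim\hV_t\leq r+t$, $\hV_t\subset\cK_t$ and $\theta(\cX,\hV_t)\leq\theta(\cX,\C v_t)$.

\subsection{Gaussian initial subspaces}

\begin{nota}\label{nota 2} We fix $r\geq1$ and consider:
\begin{enumerate}
\item A sequence of matrices $A=A_n\in\C^{n\times n}$ as in Notation \ref{nota 1}. We assume that the measures $\frac1n\sum_j\delta_{\la_j}$ converge weakly to a measure $\mu$ with infinite support and $\mu(\{1\})=0$.
\item The range $\cV$ of an $n\times r$ matrix $G=G_n$ with independent complex Gaussian entries of mean $0$ and variance $1/n$. If $A$ and $x$ are real, $G$ can also be real Gaussian.
\end{enumerate}
\end{nota}

\begin{teo}\label{teo gauss}
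Consider Notation \ref{nota 2} and apply Algorithm \ref{algo}.
\begin{enumerate}
\item With probability tending to $1$ as $n\to\infty$,
$$1-\rho_t\leq 2\left(\frac{\log n}{t}\right)^2\qquad\text{for all } t\geq1\,.$$
\item Assume that $\la_2<1$ for every $n$, and let $\varepsilon,b_0\in(0,1)$. There is $C=C(\mu,r,\varepsilon,b_0)$ such that, for all large $n$ and with probability at least $1-\varepsilon$,
\begin{equation}\label{eq gauss}
\sin\theta(\cX,\C v_t)\leq\frac{C\sqrt n}{1-\la_2}\ \Pi_p\ \kappa(\la_{p+1})^{t}
\end{equation}
for all $t\geq1$ and all $p\geq1$ with $\la_{p+1}\geq b_0$.
\end{enumerate}
\end{teo}
\noindent{\it Proof.} See Section \ref{sec proofs}. \qed

\pausa
Item 1 needs no gap, and has the same order as the bound of \cite{KW} for the Lanczos method. In item 2 the gap can tend to zero at any speed. The case $p=1$ is Eq. \eqref{eq intro}. The case $p>1$ plays the role of the oversampling bound for block Krylov subspaces in \cite[Theorem 3.9]{AMS}. The factor $\Pi_p$ pays for the skipped eigenvalues. Since $p$ may exceed $r$ and may depend on $t$, Eq. \eqref{eq gauss} also describes superlinear convergence (Example \ref{exa linear}).

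\pausa
Next we compare the three methods of \cite{AMS}, all started from the same $\cV$. Recall that the optimal expansions satisfy $\cV_t\subset\cK_t$.

\begin{teo}\label{teo compar}
Let $0<b<1$ and let $F:[0,1]\to[0,b]$ be Lipschitz, strictly decreasing and onto. Let $A_n$ be Hermitian with eigenvalues $\la_1=1$ and $\la_j=F(\frac{j-2}{n-2})$ for $2\leq j\leq n$, and let $\cV$ be as in Notation \ref{nota 2}. For each $\varepsilon>0$ there is $C=C(F,r,\varepsilon)$ such that, for all large $n$ and with probability at least $1-\varepsilon$,
$$\sin\theta(\cX,\cK_t)\ \leq\ \sin\theta(\cX,\hV_t)\ \leq\ C\sin\theta(\cX,\cK_t)\ \leq\ C\sin\theta(\cX,\cV_t)$$
for all $1\leq t\leq n^{1/5}$. On this event the three sines are within constant factors of $\min\{1,\sqrt n\,\kappa(b)^t\}$, or, in the case of $\cV_t$, bounded below by a constant times it.
\end{teo}
\noindent{\it Proof.} See Section \ref{sec proofs}. \qed

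\pausa
Thus, for these matrices, neither the rate nor the factor $\sqrt n$ in Eq. \eqref{eq intro} can be improved by any choice of expansion vectors.

\subsection{A deterministic criterion}

To state the criterion we separate the directions that are being expanded from those that are not. It is convenient to introduce a vector $v_0$ that precedes $v_1$.

\begin{nota}\label{nota 3} Consider Notation \ref{nota 1} and Algorithm \ref{algo}.
\begin{enumerate}
\item If $P_\cV v_1\neq0$, let $v_0=P_\cV v_1/\|P_\cV v_1\|$, $\rho_0=\ip{v_0}{Av_0}$ and $w_0=Av_0-\rho_0v_0$. The run is {\it regular up to step $t$} if $P_\cV v_1\neq0$, $\rho_0<\rho_1$ and $w_1,\ldots,w_{t-1}\neq0$.
\item $\cY_t=\spn\{v_0,\ldots,v_t\}$ and $\cW_t=\spn\{v_0,w_0,\ldots,w_{t-1}\}$.
\item $\cZ=\cS_1\ominus\cW_1$ and $\cS_0=\cZ\oplus\C v_0$.
\item $\eta_t=\|P_\cZ P_{\cY_t}\|$, and $h(a)=\|P_\cZ(1+a-A)^{-1}P_\cZ\|$ for $a>0$.
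\item For $k\geq2$ and $0<\alpha\leq1/2$,
$$\nu(k,\alpha)=\left(\frac{(1-\rho_k+\eta_k^2)\,h(\alpha^2)}{1-\alpha^2}\right)^{1/2}+7\,\big(\alpha\,h(\alpha)\big)^{1/2}\,.$$
\end{enumerate}
\end{nota}

\noindent Suppose that the run is regular up to step $t$. Then $\ip{w_0}{v_1}=(\rho_1-\rho_0)\ip{v_0}{v_1}\neq0$, so that $w_0\neq0$ and $v_1\notin\cS_0$. For $1\leq s<t$ the condition $w_s\neq0$ forces $\rho_{s+1}>\rho_s$, and hence $v_{s+1}\notin\cS_s$. Therefore $\dim\cZ\leq2r-2$ and, for $0\leq s\leq t$,
\begin{equation}\label{eq struct}
w_s\perp\cS_s\,,\qquad \cS_s=\cZ\oplus\cW_s=\cZ+\cY_s\,,\qquad\cZ\cap\cY_s=\{0\}\,,\qquad\dim\cY_s=s+1\,.
\end{equation}

\begin{teo}\label{teo det}
Consider Notation \ref{nota 3}. Let $k\geq2$, $0<\alpha\leq1/2$ and $0<c<1$. Assume that the run is regular up to step $k$ and that
\begin{equation}\label{eq crit}
(1-\eta_1^2)(\rho_2-\rho_1)\geq c\,,\qquad\nu(k,\alpha)\leq1-c\,,\qquad\|P_\cZ x\|<\frac{\alpha c}{6}\,\|P_{\cW_k}x\|\,.
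\end{equation}
Then there is $C=C(r,k,\alpha,c)$ such that, for every $t\geq1$:
\begin{enumerate}
\item If $\rho_t<1$ then $w_t\neq0$ and $t<n$.
\item $\displaystyle 1-\rho_t\leq\frac{C}{\cos\theta(\cX,\cS_k)}\ e^{-2t\sqrt{1-\rho_t}}$.
\item If $\la_2<1$ and $\la_{p+1}\geq c$, then
$\displaystyle\ \sin\theta(\cX,\C v_t)\leq\frac{C\ \Pi_p\ \kappa(\la_{p+1})^t}{(1-\la_2)\cos\theta(\cX,\cS_k)}$.
\end{enumerate}
\end{teo}
\noindent{\it Proof.} See Section \ref{sec proofs}. \qed

\pausa
The hypotheses refer only to the first $k$ steps. They do not ask that $\rho_k>\la_2$, nor that $\cS_k$ be close to $\cX$. In the Gaussian case they hold for a fixed $k$, at which $\cos\theta(\cX,\cS_k)$ is still of order $n^{-1/2}$.

\begin{rem}\label{rem limits}
Our argument uses that the Ritz values of the expansion vectors form a single increasing sequence. This fails when $d\geq2$ Ritz vectors are added per step, and we do not know whether Theorem \ref{teo gauss} extends to that case. Theorem \ref{teo gauss} also excludes spectra that concentrate at finitely many points, such as $\la_j\approx j^{-1}$. We have not tried to control how the constants depend on $r$.
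\end{rem}

\section{Proofs of the main results}\label{sec proofs}

{\bf Proof of the deterministic criterion}. We need two technical results. The first one bounds the interaction between $\cZ$ and the Ritz vectors, uniformly in $t$. The second one is a Chebyshev bound that tolerates low rank perturbations.

\begin{pro}\label{pro ritz}
Consider Notation \ref{nota 3}. Assume that the run is regular up to step $t\geq k\geq2$ and that $\rho_t<1$. Let $B=P_{\cS_t}(1-A)|_{\cS_t}$ and $y=\sum_{s=0}^tc_sv_s$. Then:
\begin{enumerate}
\item $(1-\eta_1^2)(\rho_2-\rho_1)\,|c_t|^2\|w_t\|^2\leq\|P_{\cW_t}y\|^2$.
\item If $\nu=\nu(k,\alpha)<1$, then $\displaystyle\|P_\cZ By\|\leq\frac{3}{\alpha(1-\nu)}\,\|P_{\cW_t}By\|$.
\end{enumerate}
\end{pro}
\noindent{\it Proof.} See Section \ref{subsec ritz}. \qed

\begin{pro}\label{pro lowrank}
Let $K\in\C^{N\times N}$ be Hermitian, with eigenvalues $0<\sigma_1\leq\ldots\leq\sigma_N\leq1$. Let $M$ be invertible, with $\rk(M-I)\leq m$ and $\|M-I\|\leq D$. Let $q,f$ be unit vectors such that $\ip q{(M^{-1}K)^jf}=0$ for $0\leq j<\ell$. Then, for $0<c\leq b<1$,
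$$|\ip q{K^{-1}Mf}|\leq C(m,D,c)\ \frac{\kappa(b)^\ell}{1-b}\prod_{j:\ \sigma_j<1-b}\frac{4(1-b)}{b\,\sigma_j}\,.$$
\end{pro}
\noindent{\it Proof.} See Section \ref{subsec lowrank}. \qed

\begin{proof}[Proof of Theorem \ref{teo det}]
We write $C$ for constants that depend only on $r,k,\alpha,c$. For $t<k$ we have $w_t\neq0$ by regularity, and the estimates hold if $C$ is large, because $\Pi_p\geq1$ and $\kappa(\la_{p+1})\geq\kappa(c)$. If $\rho_t=1$ there is nothing to prove. So let $t\geq k$ and $\rho_t<1$, and assume that the run is regular up to step $t$. We will show that $w_t\neq0$. By induction, this justifies the assumption of regularity, and Eq. \eqref{eq struct} gives $t<n$.

\pausa
{\it Step 1: a perturbed Krylov process.} Put $\cW=\cW_t$ and $L=3/(\alpha c)$. The operator $B$ of Proposition \ref{pro ritz} is positive definite on $\cS_t=\cZ\oplus\cW$. By item 2 of that proposition, $P_\cW B$ is injective on $\cY_t$. Since $\dim\cY_t=\dim\cW$, for each $f\in\cW$ there is a unique $y_f\in\cY_t$ with
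$$By_f=f+\Gamma f\,,\qquad\Gamma f\in\cZ\,,$$
and the linear map $\Gamma$ satisfies $\|\Gamma\|\leq L$. Write $B$ in blocks and define operators on $\cW$ by
$$K=B_{\cW\cW}-B_{\cW\cZ}B_{\cZ\cZ}^{-1}B_{\cZ\cW}\,,\qquad M=I-B_{\cW\cZ}B_{\cZ\cZ}^{-1}\Gamma\,.$$
Block elimination gives $P_\cW y_f=K^{-1}Mf$. As $P_\cW$ is injective on $\cY_t$, the operator $M$ is invertible, and
\begin{equation}\label{eq hess}
M^{-1}K\,P_\cW y=P_\cW By\qquad\text{for } y\in\cY_t\,.
\end{equation}
For $s<t$ we have $P_\cW\cY_s=\cW_s$ and $B\cY_s\subset\cS_{s+1}$. Hence $M^{-1}K$ maps $\cW_s$ into $\cW_{s+1}$. Since $\cZ\subset\cS_1$, we have $B_{\cZ\cZ}\geq1-\rho_1\geq c$. Thus $\|M-I\|\leq L/c$ and $\rk(M-I)\leq2r-2$. Finally, $K^{-1}$ is the compression of $B^{-1}$ to $\cW$, and $K\leq I$. By interlacing, the eigenvalues of $K$ satisfy
\begin{equation}\label{eq inter}
1\geq\sigma_j\geq\max\{1-\rho_t,\ 1-\la_j\}\,.
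\end{equation}

\noindent
{\it Step 2: the component along $x$.} Take $f=P_{\cW_k}x/\|P_{\cW_k}x\|$ and write $y_f=\sum_sc_sv_s$. We have $(1-A)y_f=By_f-c_tw_t$, and this vector is orthogonal to $x$. Also, $\ip x{w_t}=(1-\rho_t)\ip x{v_t}$. By the last condition in Eq. \eqref{eq crit},
\begin{equation}\label{eq overlap}
|c_t|\,(1-\rho_t)\,|\ip x{v_t}|=|\ip x{f+\Gamma f}|\geq\|P_{\cW_k}x\|-L\|P_\cZ x\|\geq\tfrac14\cos\theta(\cX,\cS_k)>0\,.
\end{equation}
In particular $\ip x{w_t}\neq0$. This proves item 1.

\pausa
{\it Step 3: the estimates.} Define $q\in\cW$ by $\ip q{P_\cW v_s}=0$ for $s<t$ and $\ip q{P_\cW v_t}=\|w_t\|$. Then $q\perp\cW_{t-1}$, and item 1 in Proposition \ref{pro ritz} gives $\|q\|\leq c^{-1/2}$. Moreover, $\ip q{K^{-1}Mf}=c_t\|w_t\|$. By Step 1, $(M^{-1}K)^jf\in\cW_{t-1}$ for $0\leq j<t-k$. We apply Proposition \ref{pro lowrank} with $\ell=t-k$ and combine it with Eq. \eqref{eq overlap}. For every $b\in[c,1)$ we get
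\begin{equation}\label{eq master}
1-\rho_t\ \leq\ \frac{\|w_t\|}{|\ip x{v_t}|}\ \leq\ \frac{C\,\kappa(b)^t}{\cos\theta(\cX,\cS_k)}\ \frac{1-\rho_t}{1-b}\prod_{j:\ \sigma_j<1-b}\frac{4(1-b)}{b\,\sigma_j}\,.
\end{equation}
We can take $b=\rho_t$, because $\rho_t\geq\rho_2\geq c$. By Eq. \eqref{eq inter} the product is then empty, and item 2 follows.

For item 3 take $b=\la_{p+1}$. If $\rho_t<b$, the product is empty and Eq. \eqref{eq master} gives $1-\la_2\leq1-b\leq C\kappa(b)^t/\cos\theta(\cX,\cS_k)$. The claimed bound is then at least $1$. If $\rho_t\geq b$, Eq. \eqref{eq inter} shows that the product is at most $\frac{4(1-b)}{b(1-\rho_t)}\,\Pi_p$. It remains to see that
$$(1-\la_2)\sin\theta\leq\|w_t\|/|\ip x{v_t}|\,,\qquad\text{where }\theta=\theta(\cX,\C v_t)\,.$$
Up to a phase, $v_t=\cos\theta\,x+\sin\theta\,e$ for a unit vector $e\perp x$. The unit vector $v'=\sin\theta\,x-\cos\theta\,e$ is orthogonal to $v_t$. Hence
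$$\|w_t\|\geq\ip{v'}{Av_t}=\sin\theta\cos\theta\,(1-\ip e{Ae})\geq(1-\la_2)\sin\theta\cos\theta\,.\qedhere$$
\end{proof}

\pausa
{\bf Proofs of the results for Gaussian subspaces}. We realize all the $G_n$ on one probability space. For $a>0$ we let
$$h_\mu(a)=\max\left\{\int\frac{|\phi(\la)|^2}{1+a-\la}\,d\mu(\la)\ :\ \deg\phi\leq1\,,\ \int|\phi|^2d\mu=1\right\}\,.$$

\begin{pro}\label{pro first}
Consider Notation \ref{nota 2} and \ref{nota 3}, and fix $k\geq2$ and $a>0$. Almost surely, the run is regular up to step $k$ for all large $n$ and, as $n\to\infty$:
\begin{enumerate}
\item $\rho_s\to\vartheta_s$ for $0\leq s\leq k$, $\ \eta_k\to0$, and $\limsup h(a)\leq h_\mu(a)$.
\item $\|P_\cZ x\|\leq(\Lambda_1+o(1))\,\|G^*x\|$.
\item $\|P_{\cW_k}x\|\geq(\Lambda_k/\Lambda_1)\,|\ip x{v_1}|-o(1)\,\|G^*x\|$.
\end{enumerate}
\end{pro}
\noindent{\it Proof.} See Section \ref{subsec first}. \qed

\begin{pro}\label{pro anti}
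Consider Notation \ref{nota 2}. For each $\varepsilon>0$ there is $\tau=\tau(\mu,\varepsilon)>0$ such that $\Prob(\sqrt n\,|\ip x{v_1}|<\tau)\leq\varepsilon$ for all large $n$.
\end{pro}
\noindent{\it Proof.} See Section \ref{subsec first}. \qed

\begin{proof}[Proof of Theorem \ref{teo gauss}]
We choose the parameters of Theorem \ref{teo det} in the order $\alpha$, $c$, $k$. Recall that $\beta=\max\operatorname{supp}\mu$. We claim that
$$\xi:=\sup_{a>0}\,(1-\beta)\,h_\mu(a)<1\,.$$
This is clear if $\beta=1$. If $\beta<1$, then $\xi$ is at most the maximum of $\int|\phi|^2\frac{1-\beta}{1-\la}\,d\mu$ over the compact set of normalized $\phi$ of degree at most $1$. Each of these integrals is less than $1$, since $|\phi|^2\mu$ is not concentrated at $\beta$. This proves the claim.

Those $\phi$ are uniformly bounded on $[0,1]$ and $\mu(\{1\})=0$. Hence $a\,h_\mu(a)\to0$ as $a\to0$, by dominated convergence. We can thus fix $\alpha\leq1/2$, and then $0<c\leq\min\{b_0,(\vartheta_2-\vartheta_1)/2\}$, such that
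$$\left(\frac{\xi}{1-\alpha^2}\right)^{1/2}+7\big(\alpha\,h_\mu(\alpha)\big)^{1/2}\leq1-3c\,.$$
Since $\vartheta_k\to\beta$, item 1 in Proposition \ref{pro first} shows that $\limsup_n\nu(k,\alpha)\leq1-2c$ almost surely, for every sufficiently large fixed $k$. It also shows that $(1-\eta_1^2)(\rho_2-\rho_1)\to\vartheta_2-\vartheta_1\geq2c$.

We have $\E\|G^*x\|^2=r/n$. By Markov's inequality and Proposition \ref{pro anti}, there is $\tau>0$ such that, for large $n$, the event
$$\sqrt n\,|\ip x{v_1}|\geq\tau\,,\qquad\sqrt n\,\|G^*x\|\leq1/\tau$$
has probability at least $1-\varepsilon/2$. Since $\Lambda_k\to\infty$, we can fix $k$ so large that, in addition, $\Lambda_1/\tau<(\alpha c/6)\,\tau\Lambda_k/\Lambda_1$. By items 2 and 3 in Proposition \ref{pro first}, all the hypotheses of Theorem \ref{teo det} now hold with probability at least $1-\varepsilon$ for large $n$. On the same event, $\cos\theta(\cX,\cS_k)\geq|\ip x{v_1}|\geq\tau/\sqrt n$. Item 2 follows from item 3 in Theorem \ref{teo det}.

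To prove item 1, suppose that on this event $1-\rho_t>2(\log n/t)^2$ for some $t$. Then $t<n$, and item 2 in Theorem \ref{teo det} gives
$$2\,n^{-2}\log^2n<1-\rho_t\leq(C/\tau)\,n^{1/2-2\sqrt2}\,.$$
This is impossible for large $n$, because $2\sqrt2-1/2>2$. As $\varepsilon$ is arbitrary, item 1 follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo compar}]
In this proof $c$ and $C$ denote positive constants that depend only on $F,r,\varepsilon$. The spectral distributions converge to the image $\mu$ of Lebesgue measure under $F$. This measure has no atoms, and $d\mu\geq c\,d\la$ on $[0,b]$. Theorem \ref{teo gauss} with $p=1$ gives $\sin\theta(\cX,\hV_t)\leq C\sqrt n\,\kappa(b)^t$ with probability at least $1-\varepsilon/2$. Since $\hV_t,\cV_t\subset\cK_t$, it suffices to show that, with probability at least $1-\varepsilon/2$,
\begin{equation}\label{eq lower}
\tan\theta(\cX,\cK_t)\geq c\,\sqrt n\,\kappa(b)^t\qquad\text{for }1\leq t\leq T:=\lfloor n^{1/5}\rfloor\,.
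\end{equation}
We use a concentration argument of the kind that is usual in lower bounds for block Krylov methods (compare \cite{BN}).

Let $\gamma_1,\ldots,\gamma_n$ be the rows of $G$ in an orthonormal eigenbasis of $A$ that starts with $x$. They are independent Gaussian rows. For $\C^r$-valued polynomials $\bp$ of degree at most $T$ put
$$Q(\bp)=\sum_{j\geq2}|\gamma_j\,\bp(\la_j)|^2\qquad\text{and}\qquad\|\bp\|_2^2=\int_0^b\|\bp(\la)\|^2d\la\,.$$
Then $\tan^2\theta(\cX,\cK_t)$ is the minimum of $Q(\bp)/|\gamma_1\bp(1)|^2$ over $\deg\bp\leq t$.

Let $\ell_i$ be the orthonormal Legendre polynomials on $[0,b]$, so that $\sum_{i\leq T}\ell_i^2\leq(T+1)^2/b$ on this interval. The real polynomial $\|\bp(\la)\|^2$ has degree at most $2T$, so its total variation on $[0,b]$ is at most $CT^3\|\bp\|_2^2$. Comparing a Riemann sum with its integral,
$$\E\,Q(\bp)=\frac1n\sum_{j\geq2}\|\bp(\la_j)\|^2\geq(c-CT^3/n)\,\|\bp\|_2^2\,.$$
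In the Legendre basis, the matrix of $Q$ is a sum of $n-1$ independent matrices with Frobenius norms at most $CT^2\|\gamma_j\|^2$. Hence $\E\|Q-\E Q\|_F^2\leq CT^4/n\to0$. With probability tending to $1$ we therefore have $Q(\bp)\geq c\|\bp\|_2^2$ for all $\bp$ of degree at most $T$.

On the other hand, $|\ell_i(1)|\leq C\kappa(b)^{-i}$ by the Laplace--Heine asymptotic formula \cite[Theorem 8.21.1]{Sz}. Hence $\|\bp(1)\|\leq C\kappa(b)^{-t}\|\bp\|_2$ when $\deg\bp\leq t$. Since $\|\gamma_1\|\leq C/\sqrt n$ with probability at least $1-\varepsilon/4$, Eq. \eqref{eq lower} follows.
\end{proof}

\section{Examples}\label{sec exa}

The first example shows why a criterion such as Eq. \eqref{eq crit} is needed. The other two apply our bounds to the linear decay models of \cite[Section 5]{AMS}, with $d=1$. We report no new numerical experiments.

\begin{exa}[Convergence to a wrong eigenvector]\label{exa stall}
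Let $A=\operatorname{diag}(1,\frac9{10},\frac12,0)$ and $\cV=\spn\{e_2,\ \epsilon e_1+e_3+e_4\}$, with $\epsilon>0$ small. Then $\cX\cap\cV^\perp=\{0\}$, so the optimal expansion converges by \cite[Theorem 3.8]{AMS}. However,
$$\cS_1=\C e_2\oplus\spn\{\epsilon e_1+e_3+e_4,\ \epsilon e_1+\tfrac12e_3\}\,.$$
The top Ritz value in the second summand tends to $1/2$ as $\epsilon\to0$. Thus $\C v_t=\C e_2$ and $\hV_t=\cV$ for all $t$.
\end{exa}

\begin{exa}[Linear decay with a forced gap]
Theorem \ref{teo compar} applies with $F(s)=b(1-s)$. Raising the top eigenvalue of the linear model in \cite{AMS} by $70$ gives $1-b\approx0.023$. The factor per step proved there for the optimal expansion is $b/(2-b)\approx0.955$. In the large $n$ regime of Theorem \ref{teo compar}, the factor for the computable expansion is $\kappa(b)\approx0.737$, which is also that of the block Krylov subspaces.
\end{exa}

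\begin{exa}[Linear decay without a forced gap]\label{exa linear}
Let $\la_j=1-\frac{j-1}{n-1}$, so that $\mu$ is Lebesgue measure. Given $1\leq t\leq n$, take $p=\lceil t^2/(16n)\rceil$. For large $n$ we have $b=\la_{p+1}\geq0.9$ and
$$\Pi_p=\left(\frac4b\right)^{p-1}\frac{p^p}{p!}\leq e^{5p/2}\,,\qquad\kappa(b)^t\leq e^{-2t\sqrt{p/n}}\leq e^{-t^2/(2n)}\,.$$
By Theorem \ref{teo gauss}, with probability at least $1-\varepsilon$,
$$\sin\theta(\cX,\hV_t)\leq C\,n^{3/2}\,e^{-t^2/(3n)}\qquad\text{for }1\leq t\leq n\,.$$
Thus $O(\sqrt{n\log n})$ steps reach any accuracy that is a fixed negative power of $n$. For comparison, the bound of \cite[Theorem 3.8]{AMS} for the optimal expansion decays as $(1-2/n)^t$.
\end{exa}

\section{Appendix: some technical results}\label{sec append}

\subsection{Sums of successive Ritz vectors}\label{subsec ritz}

We keep the hypotheses of Proposition \ref{pro ritz} and put $\delta_s=1-\rho_s$, so that $1\geq\delta_0>\delta_1>\ldots>\delta_t>0$. For $y=\sum_{s=0}^tc_sv_s\in\cY_t$ we define
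$$y(a)=\sum_{s:\ \delta_s>a}c_sv_s\quad(0\leq a\leq1)\,,\qquad Ny=\sum_{s=0}^t\delta_sc_sv_s=\int_0^1y(a)\,da\,.$$

\begin{lem}\label{lem ident}
For $y\in\cY_t$, $g=By$ and $e>0$:
\begin{align}
g&=Ny-\sum_{s<t}c_sw_s\,,\qquad\text{so that}\qquad P_\cZ g=\int_0^1P_\cZ y(a)\,da\,,\label{eq id0}\\
\ip yg&=\int_0^1\|y(a)\|^2da\,,\label{eq id1}\\
\|g\|^2&=\int_0^12a\,\|y(a)\|^2da+\sum_{s<t}|c_s|^2\|w_s\|^2\,,\label{eq id2}\\
\ip g{(1+e-A)^{-1}g}&\geq\int_0^1\left(1-\frac{e^2}{(a+e)^2}\right)\|y(a)\|^2da\,.\label{eq id3}
\end{align}
In particular, $\|Ny\|\leq2\|By\|$.
\end{lem}

\begin{proof}
We have $Bv_s=\delta_sv_s-w_s$ for $s<t$, and $Bv_t=\delta_tv_t$. As $w_s\perp\cZ$, this gives Eq. \eqref{eq id0}. If $\psi$ is a $C^1$ function with $\psi(0)=0$, expanding the square shows that
\begin{equation}\label{eq kernel}
\int_0^1\psi'(a)\,\|y(a)\|^2da=\sum_{s,j}\overline{c_s}\,c_j\,\psi(\min\{\delta_s,\delta_j\})\,\ip{v_s}{v_j}\,.
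\end{equation}
Let $s\leq j$. Since $w_j\perp\cS_j$, we have $\ip{v_s}{Bv_j}=\delta_j\ip{v_s}{v_j}$. Eq. \eqref{eq id1} follows from Eq. \eqref{eq kernel} with $\psi(a)=a$.

If $s<j$, then $Bv_s\in\cS_j$. Hence $\ip{Bv_s}{Bv_j}=\delta_j\ip{Bv_s}{v_j}=\delta_j^2\ip{v_s}{v_j}$. Also, $\|Bv_s\|^2=\delta_s^2+\|w_s\|^2$ for $s<t$, and $\|Bv_t\|^2=\delta_t^2$. Eq. \eqref{eq id2} follows with $\psi(a)=a^2$.

Next let $v=\sum_s\epsilon_sc_sv_s$, where $\epsilon_s=\delta_s/(\delta_s+e)$. By positivity of $1+e-A$,
$$\ip g{(1+e-A)^{-1}g}\geq2\operatorname{Re}\ip v{By}-\ip v{(B+e)v}\,.$$
For $s\leq j$, the coefficient of $\overline{c_s}c_j\ip{v_s}{v_j}$ on the right-hand side is
$$(\epsilon_s+\epsilon_j)\delta_j-\epsilon_s\epsilon_j(\delta_j+e)=\frac{\delta_j^2}{\delta_j+e}\,.$$
Eq. \eqref{eq id3} follows with $\psi(a)=a^2/(a+e)$.

Finally, the $w_s$ are mutually orthogonal. Thus $\|\sum_{s<t}c_sw_s\|\leq\|g\|$ by Eq. \eqref{eq id2}, and $\|Ny\|\leq2\|g\|$ by Eq. \eqref{eq id0}.
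\end{proof}

\begin{proof}[Proof of Proposition \ref{pro ritz}]
Let $g=By$, $\cW=\cW_t$ and $\chi=(1-\eta_1^2)(\rho_2-\rho_1)$.

\pausa
{\it Item 1.} If $a\geq\delta_1$, then $y(a)\in\C v_0$ and $P_\cZ y(a)=0$. If $\delta_2\leq a<\delta_1$, then $y(a)\in\cY_1$ and $\|P_\cZ y(a)\|\leq\eta_1\|y(a)\|$. By Eqs. \eqref{eq id0} and \eqref{eq id1} and the Cauchy--Schwarz inequality,
$$\|P_\cZ g\|^2\leq\big(\delta_2+\eta_1^2(\delta_1-\delta_2)\big)\ip yg=(\delta_1-\chi)\ip yg\,.$$
Let $K\leq I$ be the Schur complement of $B_{\cZ\cZ}$ in $B$. Since $B_{\cZ\cZ}\geq\delta_1$, completing the square gives
$$\ip yg=\ip{P_\cW y}{KP_\cW y}+\ip{P_\cZ g}{B_{\cZ\cZ}^{-1}P_\cZ g}\leq\|P_\cW y\|^2+(1-\chi/\delta_1)\ip yg\,.$$
Hence $\chi\ip yg\leq\|P_\cW y\|^2$. On the other hand, $(1-A)y=g-c_tw_t$ with $w_t\perp g$, and $0\leq1-A\leq1$. Therefore $|c_t|^2\|w_t\|^2\leq\|(1-A)y\|^2\leq\ip yg$, and item 1 follows.

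\pausa
{\it Item 2.} Since $2\log2>1$, Eq. \eqref{eq id2} shows that there is $a_0\in[\alpha,2\alpha]$ with $a_0\|y(a_0)\|\leq\|g\|$. We split the integral in Eq. \eqref{eq id0} at $a_0$.

We begin with $a\geq a_0$. If $a\geq\delta_k$, then $\|P_\cZ y(a)\|\leq\eta_k\|y(a)\|$. We use the Cauchy--Schwarz inequality and then Eq. \eqref{eq id3} with $e=\alpha^2$, whose weight is at least $1-\alpha^2$ for $a\geq\alpha$. This gives
\begin{align}
\int_{a_0}^1\|P_\cZ y(a)\|\,da&\leq(\delta_k+\eta_k^2)^{1/2}\left(\int_\alpha^1\|y(a)\|^2da\right)^{1/2}\nonumber\\
&\leq\left(\frac{\delta_k+\eta_k^2}{1-\alpha^2}\right)^{1/2}\|(1+\alpha^2-A)^{-1/2}g\|\nonumber\\
&\leq\left(\frac{\delta_k+\eta_k^2}{1-\alpha^2}\right)^{1/2}\left(h(\alpha^2)^{1/2}\|P_\cZ g\|+\alpha^{-1}\|P_\cW g\|\right)\,.\label{eq high}
\end{align}

It remains to consider
$$u=\int_0^{a_0}y(a)\,da=\sum_s\min\{\delta_s,a_0\}\,c_sv_s\in\cY_t\,.$$
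We show that $u$ has bounded norm and small energy. Put $y^-=y(a_0)$, so that $u=a_0y^-+N(y-y^-)$ and $y^-(a)=y(\max\{a,a_0\})$. Applying Eq. \eqref{eq id2} to $y^-$ and to $y$ gives $\|By^-\|^2\leq a_0^2\|y^-\|^2+\|g\|^2\leq2\|g\|^2$. By the last assertion of Lemma \ref{lem ident},
$$\|u\|\leq\|g\|+2(1+\sqrt2)\|g\|\leq6\|g\|\,.$$
The partial sums of $u$ are
$$u(a)=\min\{a,a_0\}\,y(a)+\int_{\min\{a,a_0\}}^{a_0}y(a')\,da'\,.$$
We have $\min\{a,a_0\}^2\leq a\,a_0$. By Eq. \eqref{eq id2}, the squared $L^2(0,1)$ norm of the first term is at most $a_0\|g\|^2/2$. For $a<a_0$, the Cauchy--Schwarz inequality and Eq. \eqref{eq id2} bound the squared norm of the second term by $\frac12\log(a_0/a)\|g\|^2$. The integral of this bound over $(0,a_0)$ is also $a_0\|g\|^2/2$. By Eq. \eqref{eq id1}, $\ip u{Bu}\leq2a_0\|g\|^2\leq4\alpha\|g\|^2$. Consequently
\begin{equation}\label{eq low}
\|P_\cZ u\|^2\leq h(\alpha)\,\ip u{(1+\alpha-A)u}\leq40\,\alpha\,h(\alpha)\,\|g\|^2\,.
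\end{equation}
We add the bounds given by Eqs. \eqref{eq high} and \eqref{eq low}, and use that $\|g\|\leq\|P_\cZ g\|+\|P_\cW g\|$. Since $(\delta_k+\eta_k^2)/(1-\alpha^2)\leq4$ and $7(\alpha h(\alpha))^{1/2}\leq\nu<1$, we obtain
$$\|P_\cZ g\|\leq\nu\,\|P_\cZ g\|+(2/\alpha+1)\,\|P_\cW g\|\,,$$
which implies item 2.
\end{proof}

\subsection{Chebyshev bounds under low rank perturbations}\label{subsec lowrank}

Let $\omega$ be the arcsine distribution on $[1-b,1]$, an interval of capacity $b/4$. We use the classical formula for its logarithmic potential $U(a)=\int\log|z-a|\,d\omega(z)$; see \cite[Chapter I]{ST}. It gives $U(a)\geq\log(b/4)$ for every $a\in\C$, with equality on $[1-b,1]$, and $U(0)=\log(b/4)-\log\kappa(b)$. Clearly $U(a)\leq\log a$ for $a>1$.

We also use Boole's identity (see \cite{Lo}): if $a_j\geq0$, $\tau_j\in\R$ and $s>0$, then the set of $z\in\R$ with $|\sum_ja_j/(z-\tau_j)|>s$ has Lebesgue measure $2\sum_ja_j/s$. A set of Lebesgue measure $l$ has $\omega$-measure at most $(2l/b)^{1/2}$. Splitting complex coefficients into four non-negative families and integrating the distribution function, we conclude that
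\begin{equation}\label{eq boole}
\int\log\Big(1+\Big|\sum_j\frac{a_j}{z-\tau_j}\Big|\Big)\,d\omega(z)\leq C(D',c)\qquad\text{if }\ \sum_j|a_j|\leq D'\ \text{ and }\ b\geq c\,.
\end{equation}

\begin{proof}[Proof of Proposition \ref{pro lowrank}]
We can assume that $\ip q{K^{-1}Mf}\neq0$. Let $T=(1-b)K^{-1}$, whose eigenvalues are $\tau_j=(1-b)/\sigma_j\geq1-b$. Consider the polynomial
\begin{align*}
P(z)&=\det(z-TM)\,\ip q{(z-TM)^{-1}TMf}\\
&=\det(z-TM)-\det\big(z-TM(I+fq^*)\big)\,.
\end{align*}
It has degree $N-1$ and leading coefficient $(1-b)\ip q{K^{-1}Mf}$. Near $z=0$ we have $(z-TM)^{-1}TM=-\sum_{j\geq0}z^j(TM)^{-j}$, so $P$ has at least $\ell$ zeros at the origin. Factoring $P$ gives
\begin{equation}\label{eq pot1}
\int\log|P|\,d\omega\geq\log\big((1-b)|\ip q{K^{-1}Mf}|\big)+(N-1)\log\frac b4-\ell\log\kappa(b)\,.
\end{equation}
Similarly,
\begin{equation}\label{eq pot2}
\int\log|\det(z-T)|\,d\omega\leq N\log\frac b4+\sum_{j:\ \tau_j>1}\log\frac{4\tau_j}b\,.
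\end{equation}

The quotient $P(z)/\det(z-T)$ is the difference of two determinants $\det(I-(z-T)^{-1}TE)$, with $E=M-I$ and $E=M(I+fq^*)-I$. In both cases $\rk E\leq m+1$ and $\|E\|\leq2D+1$. Write $E=E_1E_2^*$, where $E_1$ has at most $m+1$ orthonormal columns and $\|E_2\|\leq2D+1$. Then
$$\det\big(I-(z-T)^{-1}TE\big)=\det\big(I+E_2^*E_1-z\,E_2^*(z-T)^{-1}E_1\big)\,,$$
a determinant of size at most $m+1$. Each entry of $E_2^*(z-T)^{-1}E_1$ has the form $\sum_ja_j/(z-\tau_j)$ with $\sum_j|a_j|\leq2D+1$. As $|z|\leq1$ on the support of $\omega$, Eq. \eqref{eq boole} shows that
$$\int\log\left|\frac{P(z)}{\det(z-T)}\right|d\omega(z)\leq C(m,D,c)\,.$$
Together with Eqs. \eqref{eq pot1} and \eqref{eq pot2}, this proves the statement.
\end{proof}

\subsection{The first steps from a Gaussian subspace}\label{subsec first}

Let $\cP_s$ be the space of $\C^r$-valued polynomials of degree at most $s$. For $\bp=\sum_i\la^i\bp_i$ put $\iota(\bp)=\sum_iA^iG\bp_i$. Then $\iota(\la\bp)=A\,\iota(\bp)$, $\iota(\cP_1)=\cS_1$, and
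\begin{equation}\label{eq eval}
\ip x{\iota(\bp)}=\gamma\,\bp(1)\,,\qquad\text{where }\gamma=x^*G\,.
\end{equation}
For a continuous function $\phi$ on $[0,1]$, the matrix $G^*\phi(A)G$ has mean $(\frac1n\sum_j\phi(\la_j))I$, and its entries have fourth central moments $O(n^{-2})$. By the Borel--Cantelli lemma and the Weierstrass theorem, almost surely $\|\gamma\|\to0$ and
\begin{equation}\label{eq gram}
G^*\phi(A)G\longrightarrow\Big(\int\phi\,d\mu\Big)I\qquad\text{for every continuous }\phi\,.
\end{equation}

\begin{proof}[Proof of Proposition \ref{pro first}]
We fix a realization that satisfies Eq. \eqref{eq gram}. On the finite-dimensional space $\cP_{k+1}$, the forms $\ip{\iota\bp}{\phi(A)\iota\bp'}$ converge to $\int\phi\,\bp^*\bp'\,d\mu$. For $\phi=1$ the limit is an inner product, because $\mu$ has infinite support. Hence $\iota$ is injective on $\cP_{k+1}$ for large $n$, and we identify vectors and subspaces with their preimages. The bound for $h(a)$ follows at once from $\cZ\subset\cS_1$. For the remaining assertions it suffices to show that every subsequence has a further subsequence along which they hold. We will pass to subsequences freely.

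The vectors $v_1$ are bounded in $\cP_1$, and any limit of them maximizes the limiting Rayleigh quotient on $\cP_1$. So we can assume that $v_1\to\phi_1z$ for some unit vector $z\in\C^r$, and $\rho_1\to\vartheta_1$. Since $\int\phi_1d\mu\neq0$, we get $P_\cV v_1\neq0$ for large $n$, $v_0\to\pm z$ and $\rho_0\to\vartheta_0<\vartheta_1$. Let $\mathcal A_s=\{\phi z:\deg\phi\leq s\}$, and let $\mathcal B$ be the space of elements of $\cP_1$ with values in $z^\perp$. Then $\cW_1\to\mathcal A_1$, $\cZ\to\mathcal B$ and $\cS_1=\mathcal B+\mathcal A_1$.

Suppose that $1\leq s<k$, that $\cW_s\to\mathcal A_s$, and that $v_s$ tends to a unimodular multiple of $\phi_sz$. Then $w_s$ tends to the same multiple of $(\la-\vartheta_s)\phi_sz$, which has degree $s+1$. Hence $w_s\neq0$ for large $n$, $\cW_{s+1}\to\mathcal A_{s+1}$ and $\cS_{s+1}\to\mathcal B+\mathcal A_{s+1}$. The two summands are orthogonal for both limiting forms, with $\phi=1$ and $\phi=\la$. The limiting Rayleigh quotient is at most $\vartheta_1<\vartheta_{s+1}$ on $\mathcal B$. Thus $\rho_{s+1}\to\vartheta_{s+1}$, and we can assume that $v_{s+1}$ tends to a unimodular multiple of $\phi_{s+1}z$.

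By induction, the run is regular up to step $k$ for large $n$, and both $\cW_k$ and $\cY_k$ tend to $\mathcal A_k$. Since $\mathcal A_k\perp\mathcal B$ in the limit, $\eta_k\to0$. This proves item 1. By Eq. \eqref{eq eval} and the definition of $\Lambda_s$,
\begin{gather*}
\|P_\cZ x\|\leq(\Lambda_1+o(1))\|\gamma\|\,,\\
|\ip x{v_1}|\leq\Lambda_1|\gamma z|+o(1)\|\gamma\|\,,\qquad\|P_{\cW_k}x\|\geq\Lambda_k|\gamma z|-o(1)\|\gamma\|\,.
\end{gather*}
Items 2 and 3 follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro anti}]
The vector $v_1$ depends on $\gamma$. We show that this dependence can only increase its component along $x$. Let $G'=(I-xx^*)G$, which is independent of $\gamma$, and define $\iota'$ from $G'$ as $\iota$ was defined from $G$. Then $\iota\bp=\iota'\bp+\gamma\bp(1)\,x$ is an orthogonal decomposition. The matrices $G'$ also satisfy Eq. \eqref{eq gram}. So, almost surely for large $n$, the form $\mathcal E(\bp)=\ip{\iota'\bp}{(1-A)\iota'\bp}$ is positive definite on $\cP_1$, and
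$$\frac{\|\iota\bp\|^2}{\ip{\iota\bp}{(1-A)\iota\bp}}=\frac{\|\iota'\bp\|^2}{\mathcal E(\bp)}\left(1+\frac{|\gamma\bp(1)|^2}{\|\iota'\bp\|^2}\right)\,.$$
The polynomial $\bp$ with $\iota\bp=v_1$ maximizes the left-hand side on $\cP_1$. Let $\bp'$ maximize the first factor on the right-hand side, with $\|\iota'\bp'\|=1$. We choose $\bp'$ as a measurable function of $G'$, real in the real case. The second factor must be at least as large at $\bp$ as at $\bp'$. Hence
$$|\ip x{v_1}|=|\gamma\bp(1)|\geq\|\iota'\bp\|\ |\gamma\bp'(1)|\,.$$
As in the previous proof, almost surely $\|\iota'\bp\|\to1$ and $\|\bp'(1)\|\to|\phi_1(1)|>0$. Given $G'$, the variable $\sqrt n\,\gamma\bp'(1)/\|\bp'(1)\|$ is a standard (real or complex) Gaussian $\zeta$. Therefore
$$\limsup_n\Prob\big(\sqrt n\,|\ip x{v_1}|<\tau\big)\leq\Prob\big(|\zeta|\leq\tau/|\phi_1(1)|\big)\,,$$
which tends to $0$ with $\tau$.
\end{proof}

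\begin{rem}[The residual Arnoldi method]\label{rem RA}
This method starts from $\cS_0=\cV$, takes a top Ritz pair $(\rho_t,v_t)$ in $\cS_t$ for $t\geq0$, and sets $\cS_{t+1}=\cS_t\oplus\C w_t$. Theorems \ref{teo gauss} and \ref{teo det} hold for it as well. Take $\cZ=\cV\ominus\C v_0$, and call the run regular up to step $t$ if $w_0,\ldots,w_{t-1}\neq0$. Then Eq. \eqref{eq struct} holds, and the proofs of Proposition \ref{pro ritz} and Theorem \ref{teo det} are unchanged. In the last two proofs the induction starts at $s=0$, the space $\mathcal B$ consists of the constants in $z^\perp$, and the roles of $v_1$, $\cP_1$, $\phi_1$ and $\Lambda_1$ are taken by $v_0$, $\cP_0$, $\phi_0$ and $\Lambda_0=1$.
\end{rem}

\end{document}
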